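# Globally Convergent Variable Metric Method for Discontinuous Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized variable metric method is described for Borel functions $f:\mathbb R^N\to[0,+\infty]$ that are finite on a set of positive measure. It uses function values only and solves no quadratic programs. With probability one, every cluster point of its iterates is stationary, in the sense that no $C^2$ vector field decreases $f$ at a positive rate near that point. For locally Lipschitz functions, this is Clarke stationarity. Approximate stationarity with radius $\delta\le1$ and rate $\epsilon\le1$ is reached, with probability at least $3/4$, within $N^7\exp(C\Delta/(\delta\epsilon))$ evaluations, where $\Delta-1$ bounds a smoothed initial value. For $N\ge2$ and large $\Delta$, functions taking the value $+\infty$ show that no method based on function values can avoid such an exponential factor.

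**Key Words.** Discontinuous minimization, nonconvex minimization, variable metric methods, global convergence, oracle complexity.

## 1. Introduction

We consider the minimization of a function $f:\mathbb R^N\to[0,+\infty]$ whose values can be computed. Our standing assumptions are that $f$ is Borel measurable and finite on a set of positive Lebesgue measure. Thus, $f$ may have cusps and jumps, and the value $+\infty$ may represent hidden constraints.

Vlček and Lukšan (Ref. 1, Theorem 3.2) proved that every cluster point of their variable metric (VM) method is stationary in the sense of Clarke (Ref. 2). They assume that $f$ is locally Lipschitz, that the initial level set is bounded, and that each line search terminates. The last property is obtained from a semismoothness hypothesis. For Lipschitz functions, randomization has since made semismoothness unnecessary and has led to dimension-free complexity bounds (Refs. 3–4), whose order is optimal among zero-respecting methods (Ref. 5). At small fixed accuracy, deterministic methods need a number of evaluations exponential in $N$ (Refs. 6–7).

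Without Lipschitz continuity, gradient sampling and direct search have been analyzed for directionally Lipschitz functions (Refs. 8–9), and smoothing methods for definable families of functions (Ref. 10). The closest work for discontinuous functions begins with the mollifier subgradients of Ref. 11 and continues in Refs. 12–13. There, the objective is averaged with a shrinking kernel of fixed shape. For Borel functions, Ref. 13 obtains a mollifier-stationary cluster point under a stability assumption. However, critical points of such averages can converge to a point near which a linear vector field decreases the objective; see Example 5.3. Methods that fill a region of fixed size with trial points have stronger limit properties (Refs. 14–15), but filling takes exponentially many points in $N$.

In this paper, the shape of the kernel is a variable metric, optimized together with the iterate. To first order, a smooth flow carries a small Gaussian distribution to another Gaussian distribution. If both the center and the covariance are free to move, the remaining error can be bounded without any continuity of $f$. This gives three results.

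(i) Almost surely, every cluster point of the whole sequence of iterates is stationary with respect to $C^2$ vector fields (Theorem 3.1). In the setting of Ref. 1, we recover Clarke stationarity without semismoothness (Corollary 3.1).

(ii) For fixed accuracy and a fixed bound on the smoothed initial value, the number of evaluations is polynomial in $N$. No modulus of continuity enters the bound (Theorem 4.1).

(iii) The dependence on the accuracy is exponential. On our class of functions, its exponent is optimal up to a constant factor for $N\ge2$ and a large initial bound (Theorem 4.2).

The generality has a price. The method differs from that of Ref. 1: it is randomized, the values $f(x_k)$ need not decrease, and the metric places the trial points instead of approximating an inverse Hessian. For Lipschitz functions, the bounds of Refs. 3–4 are much better than ours.

Several ingredients are borrowed. Descent fields are a form of the pseudogradient fields of Palais (Ref. 16). Adapting a Gaussian covariance is the principle of evolution strategies (Refs. 17–18), and the weight $e^{-f}$ is used in Ref. 12. Lemma 2.2 rests on the expectation-maximization inequality (Ref. 19), and Lemma 2.3 on stochastic localization (Ref. 20). Lemma 3.1 is related to commutator estimates for transport equations (Ref. 21), where anisotropic kernels also occur (Ref. 22). Lemma 3.3 follows the supermartingale argument of Ref. 23.

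Section 2 develops the method, and Section 3 proves its global convergence. Section 4 gives a stopping rule and the two complexity bounds. Section 5 interprets stationarity for some non-Lipschitz functions.

## 2. Derivation of the Method

We write $|\cdot|$ for the Euclidean norm and $B(x,\delta)$ for an open ball. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_*$ is the sum of the singular values, and $\langle G,M\rangle=\mathrm{Tr}(G^TM)$. The symbols $C,C_1,C_2,\ldots$ denote absolute constants, and $C$ may change from line to line.

**Definition 2.1.** Let $\delta,\epsilon\in(0,1]$. A $C^2$ mapping $V:B(x,\delta)\to\mathbb R^N$ is a $(\delta,\epsilon)$-descent field at $x$ if

$$|V(y)|\le1,\qquad \|DV(y)\|\le1/\delta,\qquad \|DV(y)-DV(y')\|\le|y-y'|/\delta^2 \tag{1}$$

on $B(x,\delta)$, and every solution $y:[0,s]\to B(x,\delta)$ of $\dot y=V(y)$ satisfies

$$f(y(s))\le f(y(0))-\epsilon s. \tag{2}$$

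The point $x$ is $(\delta,\epsilon)$-stationary if no such field exists. It is stationary if it is $(\delta,\epsilon)$-stationary for all $\delta,\epsilon\in(0,1]$.

Inequality (2) holds trivially when $f(y(0))=+\infty$. Any $C^2$ field satisfies (1) on a small ball after multiplication by a small constant. Hence, $x$ is stationary exactly when no $C^2$ field decreases $f$ at a positive rate near $x$. Every local minimizer with a finite value is stationary.

The state of the method is a point $x$ and a nonsingular matrix $W$, which defines the VM matrix $H=WW^T$. Trial points have the form $x+Wz$, where $z$ is a standard Gaussian vector. We put $u=e^{-f}\in[0,1]$ and

$$U(x,W)=E\,u(x+Wz),\qquad F(x,W)=-\log U(x,W),\qquad P=1+F. \tag{3}$$

Our assumptions give $0\le F<\infty$. Let $\nu$ be the probability law with density $u(x+Wz)/U(x,W)$ relative to the standard Gaussian law. Define

$$g=-W^{-T}E_\nu z,\qquad G=I-W^{-T}E_\nu[zz^T]W^T,\qquad w=|g|+\|G\|_*. \tag{4}$$

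For every vector $b$ and matrix $M$, these definitions yield

$$E_\nu[z^TW^{-1}(b+MWz)]-\mathrm{Tr}\,M=-g^Tb-\langle G,M\rangle. \tag{5}$$

Differentiation of the Gaussian density shows that $g^Tb+\langle G,M\rangle$ is the derivative of $F(x+sb,(I+sM)W)$ at $s=0$. If $f$ is Lipschitz, integration by parts gives

$$g=E_\nu\nabla f(y),\qquad G=E_\nu[\nabla f(y)(y-x)^T],\qquad y=x+Wz. \tag{6}$$

Thus, $g$ extends the aggregate subgradient of Ref. 1, and $G$ is a matrix counterpart of the aggregate locality measure. Finally, we set

$$\rho(W)=\|W\|^2\|W^{-1}\|,$$

so that $\|W\|\le\rho(W)$ and $\rho(\theta W)=\theta\rho(W)$ for $\theta>0$.

**Algorithm 2.1.**

*Step 0. Initiation.* Choose $x_1\in\mathbb R^N$. Set $\tau_1=20$, $W_1=N^{-3/2}\tau_1^{-2}I$, and $k=1$.

*Step 1. Stepsize.* Set

$$t_k=1/(2\|W_k^{-1}\|^2),\qquad \tau_{k+1}=\tau_k+t_k,\qquad m_k=\lceil N\tau_k^4/t_k\rceil.$$

*Step 2. Aggregation.* Obtain $z_1,\ldots,z_{m_k}$ from independent calls of the sampling procedure below at $(x_k,W_k)$. Set

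$$\tilde g_k=-W_k^{-T}\frac1{m_k}\sum_jz_j,\qquad \tilde G_k=I-W_k^{-T}\Big(\frac1{m_k}\sum_jz_jz_j^T\Big)W_k^T. \tag{7}$$

*Step 3. Descent Step and Metric Update.* Set $\alpha_k=\min[1,|\tilde g_k|]$ and $\beta_k=\min[1,\|\tilde G_k\|_*]$. From a singular value decomposition, find an orthogonal matrix $Q_k$ with $\langle\tilde G_k,Q_k\rangle=\|\tilde G_k\|_*$. Set

$$d_k=-t_k\tilde g_k/\max[1,|\tilde g_k|],\qquad M_k=-t_k\beta_kQ_k, \tag{8}$$

$$\check x_k=x_k+(I-M_k)^{-1}d_k,\qquad \check W_k=(I-M_k)^{-1}W_k. \tag{9}$$

*Step 4. Matrix Scaling.* Set $\theta_k=\min[1,N^{-3/2}\tau_{k+1}^{-2}/\rho(\check W_k)]$. Obtain $z$ from the sampling procedure at $(\check x_k,\check W_k)$, draw an independent standard Gaussian vector $\zeta$, and set

$$\xi_k=(1-\theta_k^2)\check W_kz+\theta_k\sqrt{1-\theta_k^2}\,\check W_k\zeta. \tag{10}$$

Set $x_{k+1}=\check x_k+\xi_k$ and $W_{k+1}=\theta_k\check W_k$. Increase $k$ by one and go to Step 1.

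**Sampling Procedure at $(x,W)$.**

*Step (i).* Draw a standard Gaussian vector $z$ and evaluate $f(x+Wz)$.

*Step (ii).* With probability $e^{-f(x+Wz)}$, return $z$. Otherwise, go to Step (i).

The procedure terminates almost surely, after $e^{F(x,W)}$ evaluations on average, and its output has the law $\nu$.

The trials of Step 2 play the part of null steps, since they collect information while $x_k$ stays fixed. The number $\tau_k$ serves as a clock. Steps 0 and 4 guarantee $\|W_k\|\le1$, so that $\|M_k\|\le t_k\le1/2$ and (9) is well defined. Merely shrinking $W$ could increase $F$ substantially when $f$ is discontinuous. The displacement (10) prevents this on average.

The next three lemmas concern an arbitrary pair $(x,W)$.

**Lemma 2.1.** For $0<j\le4$, one has

$$E_\nu|z|^j\le(6NP)^{j/2}. \tag{11}$$

**Proof.** The density of $\nu$ is at most $e^F$, so $E_\nu e^{|z|^2/4}\le2^{N/2}e^F$. The function $(\log s)^2$ is concave for $s\ge e$. Applying the Jensen inequality to $s=e^{1+|z|^2/4}$, we get

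$$E_\nu(1+|z|^2/4)^2\le(P+N/2)^2.$$

Therefore, $(E_\nu|z|^4)^{1/2}\le4P+2N\le6NP$. The Hölder inequality gives the other cases. □

**Lemma 2.2.** Let $\|M\|\le1/2$, $x_+=x+(I-M)^{-1}b$, and $W_+=(I-M)^{-1}W$. Then,

$$F(x_+,W_+)\le F(x,W)+g^Tb+\langle G,M\rangle+\|W^{-1}\|^2\big(|b|^2+7NP\|W\|^2\|M\|^2\big). \tag{12}$$

**Proof.** Let $p$ and $p_+$ be the Gaussian densities of the trial points for the two pairs. For $y=x+Wz$, we have

$$W_+^{-1}(y-x_+)=z-v,\qquad v=W^{-1}(b+MWz).$$

Consequently,

$$p_+(y)/p(y)=\det(I-M)\exp(z^Tv-|v|^2/2).$$

Since $U(x_+,W_+)/U(x,W)=E_\nu[p_+(y)/p(y)]$, the Jensen inequality gives

$$F(x,W)-F(x_+,W_+)\ge\log\det(I-M)+E_\nu z^Tv-E_\nu|v|^2/2.$$

We have

$$\log\det(I-M)=-\sum_{j\ge1}\mathrm{Tr}(M^j)/j\ge-\mathrm{Tr}\,M-N\|M\|^2,$$

and (11) implies

$$E_\nu|v|^2/2\le\|W^{-1}\|^2\big(|b|^2+6NP\|W\|^2\|M\|^2\big).$$

Now (12) follows from (5) and $N\le NP\|W^{-1}\|^2\|W\|^2$. □

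**Lemma 2.3.** Let $\theta\in(0,1]$. Let $z$ have the law $\nu$, let $\zeta$ be an independent standard Gaussian vector, and set

$$x_+=x+(1-\theta^2)Wz+\theta\sqrt{1-\theta^2}\,W\zeta.$$

Then, $E\,F(x_+,\theta W)\le F(x,W)$.

**Proof.** Let $E_0$ refer to the law under which $z$ and $\zeta$ are independent standard Gaussian vectors. Under this law, $\eta=\theta z-\sqrt{1-\theta^2}\,\zeta$ is standard Gaussian and uncorrelated with $x_+$, hence independent of it. Since $x+Wz=x_++\theta W\eta$, we obtain

$$E_0[u(x+Wz)\mid x_+]=U(x_+,\theta W).$$

By the definition of $\nu$,

$$E\,\frac{U(x,W)}{U(x_+,\theta W)}=E_0\,\frac{u(x+Wz)}{U(x_+,\theta W)}=1.$$

The Jensen inequality for the logarithm completes the proof. □

## 3. Global Convergence of the Method

We first show that a descent field keeps $w$ away from zero when $\rho(W)$ is small (Lemma 3.1). This is the step that needs the variable metric. We then verify that the clock tends to infinity (Lemma 3.2), and that only a finite amount of clock time is spent with $w$ above a given positive level (Lemma 3.3). Theorem 3.1 combines these facts, and Corollary 3.1 returns to locally Lipschitz functions.

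**Lemma 3.1.** If there is a $(\delta,\epsilon)$-descent field at $x$, then, for every nonsingular $W$,

$$\delta\epsilon\le w+C_1(NP)^{3/2}\rho(W)/\delta. \tag{13}$$

**Proof.** (i) Let $V$ be the field. Choose a smooth function $\chi$, radial about $x$ and with values in $[0,1]$, that equals one on $B(x,\delta/2)$ and vanishes outside $B(x,3\delta/4)$. We can arrange that $|\nabla\chi|\le C/\delta$ and $\|\nabla^2\chi\|\le C/\delta^2$. Extended by zero, $Y=\chi V$ is a compactly supported $C^2$ field. By (1), $DY$ has Lipschitz constant at most $C/\delta^2$.

Let $\Phi_s$ be the flow of $Y$. Each of its trajectories is constant or is an increasing reparametrization of a trajectory of $V$. Hence, $u(\Phi_s(y))\ge u(y)$ for all $y$ and all $s\ge0$. If $y\in B(x,\delta/4)$ and $s\le\delta/4$, the trajectory stays where $\chi=1$, and (2) gives

$$u(\Phi_s(y))\ge(1+\epsilon s)u(y).$$

(ii) Let $p$ be the Gaussian density of the trial points, and put

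$$J(s)=\int u(\Phi_s(y))p(y)\,dy=\int u(y)\,p(\Phi_{-s}(y))\det D\Phi_{-s}(y)\,dy.$$

The function $u$ is bounded, and $\Phi_s$ is the identity outside a fixed compact set. We may therefore differentiate the last integral, without differentiating $u$, to get

$$J'(0)=-\int u\,\mathrm{div}(pY)\,dy.$$

Part (i) gives $J'(0)\ge\epsilon\,U(x,W)\,\nu\{|Wz|<\delta/4\}$. Since $\nabla p(y)=-p(y)W^{-T}z$ at $y=x+Wz$, it follows that

$$\epsilon\,\nu\{|Wz|<\delta/4\}\le E_\nu\big[z^TW^{-1}Y(x+Wz)-\mathrm{div}\,Y(x+Wz)\big]. \tag{14}$$

(iii) The Lipschitz bound on $DY$ yields

$$|Y(x+Wz)-V(x)-DV(x)Wz|\le C\|W\|^2|z|^2/\delta^2,$$

$$|\mathrm{div}\,Y(x+Wz)-\mathrm{Tr}\,DV(x)|\le CN\|W\|\,|z|/\delta^2.$$

Using (5) with $b=V(x)$ and $M=DV(x)$, we bound the right-hand side of (14) by

$$|g|+\|G\|_*/\delta+C\rho(W)\,E_\nu(|z|^3+N|z|)/\delta^2.$$

By the Markov inequality and $\epsilon\le1$, the left-hand side is at least $\epsilon-4\rho(W)E_\nu|z|/\delta$. We apply (11), multiply by $\delta\le1$, and obtain (13). □

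From here on, $F_k,P_k,g_k,G_k,w_k$ are the quantities (3)–(4) at $(x_k,W_k)$. We also put

$$\check P_k=1+F(\check x_k,\check W_k),\qquad \Lambda_k=\sum_{j<k}t_j\beta_j.$$

**Lemma 3.2.** For all $k$, one has

$$\|W_k\|\le\rho(W_k)\le N^{-3/2}\tau_k^{-2},\qquad \|\check W_k\|\le2\|W_k\|,\qquad 1-\theta_k^2\le12t_k, \tag{15}$$

$$\|W_k^{-1}\|\le N^{3/2}\tau_k^2e^{6\Lambda_k}. \tag{16}$$

Moreover, $\tau_k\to\infty$ and $\sum_kt_k/\tau_k^2\le1/19$.

**Proof.** The first part of (15) is enforced by Steps 0 and 4. Let $\mu=\|M_k\|=t_k\beta_k\le1/2$. Then,

$$\|\check W_k\|\le\|W_k\|/(1-\mu)\le\min[2,e^{2\mu}]\,\|W_k\|,\qquad \|\check W_k^{-1}\|\le e^\mu\|W_k^{-1}\|.$$

Thus, $\rho(\check W_k)\le e^{5\mu}\rho(W_k)$, and

$$\theta_k\ge e^{-5\mu}(\tau_k/\tau_{k+1})^2\ge e^{-6t_k}.$$

This proves the rest of (15). It also gives

$$\|W_{k+1}^{-1}\|\le e^{6\mu}(\tau_{k+1}/\tau_k)^2\|W_k^{-1}\|,$$

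and (16) follows by induction.

If $\{\tau_k\}$ were bounded, then (16) and $\Lambda_k\le\tau_k$ would keep $t_k$ away from zero, a contradiction. Finally, $t_k\le1$ implies

$$t_k/\tau_k^2\le\int_{\tau_k}^{\tau_{k+1}}(s-1)^{-2}\,ds,$$

and these integrals add up to $1/19$. □

By (13) and (15), the existence of a $(\delta,\epsilon)$-descent field at $x_k$ implies

$$w_k\ge\delta\epsilon-C_1P_k^{3/2}/(\delta\tau_k^2). \tag{17}$$

**Lemma 3.3.** Let $e_k=|\tilde g_k-g_k|+\|\tilde G_k-G_k\|_*$ and

$$S=\sum_kt_k\big(\min[1,w_k]^2+\beta_k^2+e_k\big).$$

Then, for every $\lambda>0$ and every $k$,

$$E\,S\le27P_1,\qquad \Pr\{\sup_jP_j\ge\lambda\}\le3P_1/\lambda,\qquad \check P_k\le2P_k+S. \tag{18}$$

With probability one, $\{P_k\}$ has a finite limit and the series $\sum_k\xi_k$ converges.

**Proof.** (i) Let $E_k$ denote expectation conditional on the history before iteration $k$. The samples in (7) are conditionally independent with law $\nu$. The norm $\|\cdot\|_*$ is at most $\sqrt N$ times the Frobenius norm. The formula for the variance of a sample mean, together with (11), gives

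$$E_ke_k\le\frac{\|W_k^{-1}\|}{\sqrt{m_k}}\Big(\sqrt{6NP_k}+6N^{3/2}P_k\|W_k\|\Big)\le\frac{6P_k}{\tau_k^2}. \tag{19}$$

The last inequality uses (15), $m_k\ge2N\tau_k^4\|W_k^{-1}\|^2$, and $\sqrt6+6\le6\sqrt2$.

(ii) From (8), we get $|d_k|=t_k\alpha_k$ and

$$g_k^Td_k+\langle G_k,M_k\rangle\le-t_k(\alpha_k^2+\beta_k^2)+t_ke_k.$$

Since $\|W_k^{-1}\|^2=1/(2t_k)$, relation (15) bounds the last term of (12) by $t_k\alpha_k^2/2+4t_kP_k/\tau_k^2$. Put $v_k=\alpha_k+\beta_k$. The inequality $\alpha_k^2/2+\beta_k^2\ge v_k^2/3$ now yields

$$\check P_k\le P_k-t_kv_k^2/3+t_ke_k+4t_kP_k/\tau_k^2. \tag{20}$$

This proves the last part of (18). Lemma 2.3 gives $E_kP_{k+1}\le E_k\check P_k$. Hence, by (19)–(20),

$$E_k\big[P_{k+1}+t_k(v_k^2/3+e_k)\big]\le(1+16t_k/\tau_k^2)P_k. \tag{21}$$

Let $\Pi_k=\prod_{j<k}(1+16t_j/\tau_j^2)$. This sequence increases and is bounded by $e^{16/19}<3$, and $\Pi_{k+1}$ is determined before iteration $k$. Dividing (21) by $\Pi_{k+1}$, we see that $P_k/\Pi_k$ is a nonnegative supermartingale. The supermartingale convergence theorem gives the convergence of $\{P_k\}$, and the maximal inequality gives the second part of (18). Taking expectations and summing, we also obtain

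$$E\sum_kt_k(v_k^2/3+e_k)\le3P_1.$$

Since $\min[1,w_k]\le v_k+\min[1,e_k]$, we have $\min[1,w_k]^2\le2v_k^2+2e_k$. Therefore, $S\le9\sum_kt_k(v_k^2/3+e_k)$, which proves the first part of (18).

(iii) Consider the two terms of (10), conditionally on the history before Step 4. By (11) and (15), the norm of the first term has conditional mean at most

$$24(6\check P_k)^{1/2}t_k/\tau_k^2.$$

These means have an almost surely finite sum, by (18) and Lemma 3.2. A series of nonnegative adapted variables converges almost surely on the event that the series of their conditional means converges. Thus, the first terms are absolutely summable.

The second terms are martingale differences with conditional second moments at most $48t_k/\tau_k^2$. Their partial sums are bounded in $L^2$ and so converge almost surely. □

**Theorem 3.1.** Let $f:\mathbb R^N\to[0,+\infty]$ be Borel measurable and finite on a set of positive measure. With probability one, Algorithm 2.1 has the following properties:

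(a) every cluster point of $\{x_k\}$ is stationary in the sense of Definition 2.1;

(b) $\{F_k\}$ has a finite limit $F_*$, and the distance from $x_k$ to $\{y:f(y)\le c\}$ tends to zero for every $c>F_*$.

In particular, $\{x_k\}$ is almost surely bounded if all the level sets $\{f\le c\}$, $c\in\mathbb R$, are bounded.

**Proof.** Fix an outcome for which $S<\infty$ and both $\{P_k\}$ and $\sum_k\xi_k$ converge. By Lemma 3.3, almost every outcome is of this kind.

(a) Suppose that a cluster point $\bar x$ has a $(2\delta,\epsilon)$-descent field. By restriction, every point of $B(\bar x,\delta)$ has a $(\delta,\epsilon)$-descent field. Let

$$K=\{k:x_k\in B(\bar x,\delta)\}.$$

Since $\{P_k\}$ is bounded and $\tau_k\to\infty$, relation (17) gives $w_k\ge\delta\epsilon/2$ for all large $k\in K$. Thus, $S<\infty$ implies $\sum_{k\in K}t_k<\infty$. We can therefore choose $k_0$ such that

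$$|x_{k_0}-\bar x|<\delta/3,\qquad 2\sum_{k\in K,\,k\ge k_0}t_k<\delta/3,\qquad \sup_{l\ge k_0}\Big|\sum_{k=k_0}^l\xi_k\Big|<\delta/3.$$

By (8)–(9), we have $|x_{k+1}-x_k-\xi_k|\le2t_k$. If $k_0,\ldots,l$ belong to $K$, the three bounds above give $|x_{l+1}-\bar x|<\delta$. By induction, $K$ contains all $k\ge k_0$. Then, $\sum_kt_k<\infty$, contrary to Lemma 3.2.

(b) Let $r_k$ be the distance in question. Whenever $r_k>0$, the Markov inequality gives

$$e^{-F_k}\le e^{-c}+N\|W_k\|^2/r_k^2.$$

Since $e^{-F_k}\to e^{-F_*}>e^{-c}$ and $\|W_k\|\to0$, we conclude that $r_k\to0$. □

**Lemma 3.4.** If $f$ is Lipschitz near $x$, then $x$ is stationary if and only if $0\in\partial f(x)$, where $\partial f$ is the Clarke subdifferential.

**Proof.** Let $0\notin\partial f(x)$. Separation and the upper semicontinuity of $\partial f$ give a unit vector $v$ and $\epsilon\in(0,1]$ with $q^Tv\le-\epsilon$ for all $q\in\partial f(y)$ and all $y$ near $x$. By the mean value theorem for $\partial f$ (Ref. 2), the constant field $v$ is a descent field.

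Conversely, a descent field satisfies $\nabla f(y)^TV(y)\le-\epsilon$ at all points of differentiability near $x$. Taking limits and convex combinations, we get $q^TV(x)\le-\epsilon$ for all $q\in\partial f(x)$. □

**Corollary 3.1.** Let $f:\mathbb R^N\to\mathbb R$ be locally Lipschitz. Suppose that $\mathcal L=\{y:f(y)\le f(x_1)\}$ is bounded and that $x_1$ is not a global minimizer. Apply Algorithm 2.1 to the function $\hat f$ equal to $e^{f-f(x_1)}$ on $\mathcal L$ and to $+\infty$ elsewhere. With probability one, $\{x_k\}$ is bounded, and every cluster point $\bar x$ satisfies $\bar x\in\mathcal L$ and $0\in\partial f(\bar x)$.

**Proof.** The compact set $\mathcal L$ has interior points, so Theorem 3.1 applies to $\hat f$. Part (b) gives boundedness and $\bar x\in\mathcal L$. If $0\notin\partial f(\bar x)$, the constant field from the proof of Lemma 3.4 decreases $f$ at a positive rate near $\bar x$. Its trajectories there cannot leave $\mathcal L$. Since $f$ is locally bounded below, the field also decreases $\hat f$ at a positive rate, contrary to part (a). □

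## 4. Implementation and Complexity

Besides evaluating $f$, the method needs $O(N^2)$ operations per trial point and a fixed number of $N\times N$ matrix factorizations and products per iteration. Its iterations do not depend on the required accuracy, which enters only the stopping rule.

Given $\delta,\epsilon\in(0,1]$ and $\Delta\ge1+F(x_1,W_1)$, put

$$\sigma=\delta\epsilon,\qquad T=C_2\Delta/\sigma^2,$$

where $C_2$ is a sufficiently large absolute constant. Draw $\tau$ uniformly from $[T,2T]$, independently of everything else, and replace Step 1 by the following step.

*Step 1′.* Perform Step 1. If $\tau_{k+1}>\tau$, return $x_k$.

**Theorem 4.1.** Let $f$ be as in Theorem 3.1. On an event of probability at least $3/4$, the returned point is $(\delta,\epsilon)$-stationary and the number of evaluations of $f$ is at most

$$N^7\exp\big(C\Delta/(\delta\epsilon)\big). \tag{22}$$

**Proof.** Regard the run as continued indefinitely, and let

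$$\Omega=\{\sup_kP_k\le48\Delta,\ S\le432\Delta\}.$$

By (18), the complement of $\Omega$ has probability at most $1/8$.

(i) The returned index satisfies $\tau_k\le\tau<\tau_{k+1}$, so $\tau_k\ge T/2$. Since $\Delta\ge1$ and $\sigma\le\delta\le1$, a large $C_2$ gives, on $\Omega$,

$$\frac{C_1P_k^{3/2}}{\delta\tau_k^2}\le\frac{4C_1(48\Delta)^{3/2}\sigma^4}{\delta C_2^2\Delta^2}\le\frac\sigma2.$$

By (17), the returned point is then $(\delta,\epsilon)$-stationary unless $w_k\ge\sigma/2$. The intervals $[\tau_j,\tau_{j+1})$ with $w_j\ge\sigma/2$ have total length at most $4S/\sigma^2$. Given a run in $\Omega$, the probability that $\tau$ lies in one of them is at most $1728/C_2\le1/16$.

(ii) On $\Omega$, the Cauchy inequality gives, for every completed iteration $j$,

$$\Lambda_j\le(2TS)^{1/2}\le\Lambda,\qquad \Lambda=(864C_2)^{1/2}\Delta/\sigma.$$

By (16), we have $\|W_j^{-1}\|\le N^{3/2}R$ with $R=4T^2e^{6\Lambda}$. Thus, $t_j\ge1/(2N^3R^2)$, and at most $4TN^3R^2$ iterations are completed. Each of them calls the sampling procedure $m_j+1\le34N^4T^4R^2$ times. On $\Omega$, the total number of calls is therefore at most

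$$n_0=136N^7T^5R^4.$$

By (18), each of these calls is made at a pair with $F\le528\Delta$.

Now, without conditioning on $\Omega$, count the evaluations in those of the first $\lfloor n_0\rfloor$ calls that are made at pairs with $F\le528\Delta$. This count has expectation at most $n_0e^{528\Delta}$, so it exceeds $16n_0e^{528\Delta}$ with probability at most $1/16$. Since $T\le C_2(\Delta/\sigma)^2$ and $\Delta/\sigma\ge1$, the number $16n_0e^{528\Delta}$ is bounded by (22). The three exceptional probabilities add up to at most $1/4$. □

**Remark 4.1.** The exponential dependence on $\sigma$ comes only from the distortion of the metric. If $f$ has a global Lipschitz constant $L$, then (6), (11), and (15) give

$$\beta_k\le L\sqrt{6P_k}/\tau_k^2+e_k.$$

On $\Omega$, we may then take $\Lambda=L\sqrt\Delta+432\Delta$ in the proof above. For fixed $L$ and $\Delta$, the same algorithm thus has cost polynomial in $N$, $1/\delta$, and $1/\epsilon$.

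On the whole class, the exponent in (22) has the right order.

**Theorem 4.2.** There are absolute constants $c,\Delta_0>0$ with the following property. Let $N\ge2$, $\delta,\epsilon\in(0,1]$, and $\Delta\ge\Delta_0$. For every randomized method that accesses the objective only through its values, there is a lower semicontinuous function $f:\mathbb R^N\to[0,+\infty]$ with $1+F(0,W_1)\le\Delta$ on which the method returns a $(\delta,\epsilon)$-stationary point within $\exp(c\Delta/(\delta\epsilon))$ evaluations with probability at most $5/8$.

**Proof.** We minimize an affine function over a narrowing channel with random bends and a random end.

(i) Fix a smooth function $\psi$ equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. For a large number $K$, chosen below, put $n=\lfloor e^{K/4}/2\rfloor$. Let $\omega_1,\ldots,\omega_n$ be uniform on $[0,1]$, and let $a$ be uniform on $\{K+1,K+3\}$, all independent. Define

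$$\gamma(s)=n^{-3}\sum_{i=1}^n\omega_i\,\psi\big(n(s-K)-i+1\big).$$

The summands vary on nonoverlapping intervals. Hence, the first three derivatives of $\gamma$ are bounded by an absolute constant.

Write $(s,r)$ for the first two coordinates of $y/\delta$, and put

$$V_0(s,r)=\big(1,\ \gamma'(s)-\tanh(r-\gamma(s)),\ 0,\ldots,0\big).$$

This field and its first two derivatives in $(s,r)$ are bounded by an absolute constant $C_3$. As a function of $y$, the field $V=V_0/C_3$ therefore satisfies (1) everywhere. Set $\sigma=\delta\epsilon$ and $K=\Delta/(2C_3\sigma)$, and define

$$f(y)=\begin{cases}C_3\sigma(K+3-s),&\text{if }s\le a\text{ and }e^s|\sinh(r-\gamma(s))|\le1,\\+\infty,&\text{otherwise.}\end{cases}$$

This function is nonnegative and lower semicontinuous.

It is finite on the wedge $|r|\le-s$. Let $z^{(1)},z^{(2)}$ be the first two coordinates of a standard Gaussian vector $z$. The event $|z^{(2)}|\le-z^{(1)}\le1$ has a fixed positive probability, and on it $f(W_1z)\le\Delta/2+4C_3$. Thus, $1+F(0,W_1)\le\Delta$ if $\Delta_0$ is large.

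(ii) Along trajectories of $V$, the quantity $e^s\sinh(r-\gamma(s))$ is constant, and $s$ increases at the rate $1/(C_3\delta)$. Hence, (2) holds in the half-space $s<a$. It holds trivially in $s>a$. Every $(\delta,\epsilon)$-stationary point therefore lies in the slab $|s-a|<1$. The slabs for the two values of $a$ are disjoint.

(iii) Stop the method if it requests more than $n$ values. Consider a modified oracle that answers the $i$th query correctly when $s\le K+i/n$ and answers $+\infty$ otherwise. With this oracle, the $i$th query depends only on $\omega_1,\ldots,\omega_{i-1}$ and the randomness of the method, and the output is independent of $a$. Thus, the output lies in the correct slab with probability at most $1/2$.

The $i$th modified answer can be wrong only if

$$s>K+i/n,\qquad |r-\gamma(s)|\le e^{-K}.$$

For such $s$, the coefficient of $\omega_i$ in $\gamma(s)$ is $n^{-3}$. Conditioning on all the other random variables bounds the probability of a wrong answer by $2n^3e^{-K}$. The runs with the true and modified oracles therefore coincide, except with probability at most $2n^4e^{-K}\le1/8$.

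Averaged over the random function, the probability of returning a point in the correct slab is at most $5/8$. The same bound must hold for some fixed function. Finally, $n\ge\exp(c\Delta/\sigma)$ for suitable $c$ and $\Delta_0$. □

This construction uses the value $+\infty$. We do not know whether the same lower bound holds for functions with values in $[0,\Delta]$.

## 5. Examples

The examples are analytic; we report no numerical experiments. Definition 2.1 is a necessary condition for a local minimum, and it can be weak when no smooth flow respects the singularities of $f$. The first two examples give non-Lipschitz cases in which it implies a classical optimality condition.

**Example 5.1.** Let $f$ be finite and continuous near $x$ and directionally Lipschitz at $x$. Put

$$f^\circ(x;v)=\limsup_{y\to x,\ s\downarrow0}[f(y+sv)-f(y)]/s.$$

By Theorem 3 of Ref. 24, the upper subderivative is

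$$f^\uparrow(x;v)=\liminf_{v'\to v}f^\circ(x;v').$$

The Clarke subdifferential is the set of all $q$ with $q^Tv\le f^\uparrow(x;v)$ for every $v$. If it does not contain zero, then $f^\circ(x;v)<0$ for some $v$, and a multiple of $v$ is a constant descent field. Thus, almost surely, every cluster point at which $f$ has these properties is Clarke stationary.

**Example 5.2.** Suppose that, near $x$,

$$f(y)=\phi(y)+h(c(y)),$$

where $\phi$ is $C^1$, $c:\mathbb R^N\to\mathbb R^p$ is $C^3$, and $Dc(x)$ has rank $p$. The function $h:\mathbb R^p\to(-\infty,+\infty]$ is arbitrary, except that it is nondecreasing in the variables indexed by a possibly empty set $\mathcal I$. This form covers inequality constraints, step penalties, and cusps $|c_i|^q$ with $0<q<1$, in any combination. If $x$ is stationary, there is $\lambda\in\mathbb R^p$ with

$$\nabla\phi(x)+Dc(x)^T\lambda=0,\qquad \lambda_i\ge0\quad\text{for }i\in\mathcal I.$$

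Indeed, otherwise the Farkas lemma gives $v$ with $\nabla\phi(x)^Tv<0$ such that the components of $Dc(x)v$ are nonpositive on $\mathcal I$ and zero elsewhere. With $^+$ denoting the pseudoinverse, the field

$$V(y)=v+Dc(y)^+\big(Dc(x)-Dc(y)\big)v$$

is $C^2$ near $x$ and satisfies $V(x)=v$ and $Dc(y)V(y)=Dc(x)v$. Along its trajectories near $x$, the term $h\circ c$ does not increase and $\phi$ decreases at a positive rate. This contradicts stationarity.

**Example 5.3.** This example shows that $G$ cannot be omitted from Lemma 3.1. On $\mathbb R^3$, let

$$f(a,b,s)=\begin{cases}|s|,&\text{if }|b|\le|s|^3|a|,\\|s|+2,&\text{otherwise.}\end{cases}$$

The linear field $-(0,3b,s)$ preserves both regions and decreases $|s|$. Hence, no point with $s\ne0$ is stationary.

For an isotropic kernel, we have $U((0,0,s),rI)=E\,\varphi(s+r\zeta)$, where $\zeta$ is a standard Gaussian variable and

$$\varphi(s)=e^{-|s|}\big[e^{-2}+(1-e^{-2})(2/\pi)\arctan|s|^3\big].$$

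The function $\varphi$ is Lipschitz, vanishes at infinity, and satisfies $\varphi(1)>\varphi(0)$. Its Gaussian averages converge to it uniformly as $r\downarrow0$. For small $r$, their maximizers $s_r$ therefore lie in a compact set that excludes zero.

By symmetry in $a$ and $b$, we have $g=0$ at $((0,0,s_r),rI)$. Thus, exact critical points of the isotropic averages of $-e^{-f}$ accumulate at points that are stationary neither for $f$ nor for $-e^{-f}$. The derivative with respect to the radius does not reveal this either, since the Lipschitz continuity of $\varphi$ gives

$$\mathrm{Tr}\,G=r\,\partial F/\partial r=O(r).$$

In contrast, Lemma 3.1 keeps $\|G\|_*$ away from zero at these pairs. By Theorem 3.1, almost surely every cluster point of Algorithm 2.1 lies in the plane $s=0$.
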